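\documentclass[a4paper,11pt]{article}
\usepackage[total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\win}{\operatorname{in}}
\newcommand{\wout}{\operatorname{out}}
\newcommand{\ef}{\mathsf{f}}
\newcommand{\eb}{\mathsf{b}}
\newcommand{\eg}{\mathsf{g}}
\newcommand{\el}{\mathsf{l}}
\newcommand{\emm}{\mathsf{m}}

\title{A Quadratic Lower Bound in the Newton Condition Number\\ for Semidefinite Optimization by Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dequantized inexact-feasible interior point method of Augustino, Nannicini, Terlaky and Zuluaga halves the duality gap with $\widetilde{\Ocal}(\sqrt n\,\kappa)$ matrix-vector products, where $\kappa$ bounds the condition numbers of its Newton systems. A single such system costs $\widetilde{\Ocal}(\kappa)$ products, and we ask whether the whole optimization can be as cheap. We show that it cannot. We construct linear and semidefinite optimization problems, of order polynomial in $\kappa$, on which every randomized classical algorithm that sees the constraints only through matrix-vector products needs $\Omega(\kappa^2)$ of them to halve the gap. Hence the factor $\sqrt n$ cannot be lowered to $n^{o(1)}$ unless the exponent of $\kappa$ rises to two. For orthonormal bases, and with the Newton matrix normalized by the norms of the primal and dual solutions, we give an algorithm that matches the bound up to a logarithmic factor.
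\end{abstract}

\tableofcontents

\section{Introduction}
We study the cost of solving a semidefinite optimization (SDO) problem whose Newton systems are known to be well conditioned. For symmetric $n\times n$ matrices $A^{(1)},\dots,A^{(m)},C$ and $b\in\R^m$, the primal and dual problems are
\[
\min_X\big\{C\bullet X: A^{(i)}\bullet X=b_i\ (i\in[m]),\ X\succeq0\big\},\qquad
\max_{y,S}\Big\{b^\top y:\sum_i y_iA^{(i)}+S=C,\ S\succeq0\Big\}.
\]
Restricting all matrices to be diagonal gives linear optimization (LO). The \emph{gap} of a feasible pair is $X\bullet S/n$. The central point $(X(\nu),S(\nu))$ is the feasible pair with $XS=\nu I$.

Augustino, Nannicini, Terlaky and Zuluaga \cite{ANTZ} express the primal Newton step in a basis $Q_2$ of the nullspace of the constraint matrix $\Acal_s$, and the dual step in the basis $\Acal_s^\top$. An inexact solution of the resulting system still gives a feasible step. If $\kappa$ bounds the condition numbers of these systems, their quantum interior point method (IPM) reaches gap $\epsilon$ with $\widetilde{\Ocal}(n^{3.5}\kappa^2/\epsilon)$ quantum memory accesses and $\widetilde{\Ocal}(n^{4.5})$ arithmetic operations. Its classical version, the inexact-feasible IPM (IF-IPM), takes time $\widetilde{\Ocal}(n^{4.5}\kappa)$. This time is spent on $\widetilde{\Ocal}(\sqrt n\,\kappa)$ products of vectors with the two bases.

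The factor $\kappa$ is the usual price of one linear system, and $\sqrt n$ counts the iterations. There is a reason to hope that the second factor can be dropped. Along the central path, the Hessian of the primal barrier has condition number at most $\kappa^2$ on the feasible affine space. If the same spectral bounds held everywhere, accelerated gradient descent would finish after $\widetilde{\Ocal}(\kappa)$ products. We prove that bounds along the path do not permit this acceleration.

\subsection{Literature Review}
Quantum IPMs originate with Kerenidis and Prakash \cite{KP}, and the convergence analysis in \cite{ANTZ} builds on Gondzio's \cite{Gondzio}. The nullspace system is also known as the orthogonal subspaces system \cite{OSS}. Later work uses iterative refinement to improve the dependence on precision and conditioning, while retaining $\sqrt n$ iterations \cite{IR,Scaling}. Binkowski \cite{Binkowski} gives practical running time lower bounds for hybrid quantum IPMs.

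The closest earlier lower bounds concern linear systems. Nemirovsky \cite{Nem} showed that Krylov methods are optimal among deterministic algorithms. Randomized algorithms are treated in \cite{BHSW,DEM}, where the latter obtains $\Omega(\kappa\log(1/\epsilon))$ products. Quantum lower bounds for quadratic problems appear in \cite{Childs,Fourier}. For LO, Applegate et al.\ \cite{AHLL} give bounds for first-order methods that are linear in a global sharpness parameter. A reduction from a single Newton system cannot give more than $\widetilde{\Ocal}(\kappa)$, and we know of no earlier lower bound with a higher power of the Newton condition number. Iteration lower bounds such as \cite{TY,DNT,ABGJ} apply to classes of IPMs and do not keep this condition number small.

We borrow several ideas. Hiding a chain behind random rotations is standard in oracle complexity \cite{WS}. Truncated likelihood ratios were used for matrix-vector queries in \cite{SER}. Steering a central path with repeated constraints goes back to the redundant Klee--Minty cubes, see \cite{DNT}. Our sum and difference variables are Minty's parametrization \cite{Minty}, or the wave variables of lossless networks \cite{Fettweis}. The upper bound applies operator splitting to the barrier problem, as in \cite{ABIP}, with restarted Halpern iterations, as in \cite{Diak,LY}.

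\subsection{Contributions of this paper}
We identify symmetric matrices with vectors isometrically, and use the following model.

\begin{definition}\label{d:model}
An \emph{instance} consists of an orthogonal matrix $B=[\,Q_2\ \ \Acal_s^\top\,]$ and two matrices $X_0,S_0\succ0$. It defines the problem with $b=\Acal_sX_0$ and $C=S_0$. An algorithm receives $n,m,X_0,S_0$, and adaptively requests \emph{products} $Bv$ or $B^\top v$. All other computation is free and exact.
\end{definition}

The IF-IPM is an algorithm in this model. Let $\sigma(\nu)$ be the smallest singular value of its Newton matrix, with Nesterov--Todd (NT) scaling, at the central point $\nu$. Put
\[
\omega(\nu)=\max\{\|X(\nu)\|,\|S(\nu)\|\},\qquad \bar\kappa(\nu)=\omega(\nu)/\sigma(\nu).
\]
The condition number of that matrix is at most $\bar\kappa(\nu)$. The IF-IPM works in the neighborhood $\mathcal N_F$ of strictly feasible pairs with $\|X^{1/2}SX^{1/2}-\nu I\|_F\le\nu/20$, where $\nu$ is the gap.

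\begin{theorem}\label{t:lower}
There are constants $c,C_0>0$ such that, for every sufficiently large $\kappa$, there is a distribution of instances of order $n\le\kappa^{C_0}$, with $m=\Theta(n^2)$ and $X_0S_0=I$, that has the following properties.
\begin{itemize}
\item[(a)] On every instance, $\bar\kappa(\nu)\le\kappa$ for all $\nu\in[1/4,1]$. The NT Newton matrix has condition number at most $\kappa$ at every point of $\mathcal N_F$ with gap in $[1/4,1]$.
\item[(b)] A randomized algorithm that requests at most $c\kappa^2$ products outputs a feasible pair with gap at most $1/2$ with probability at most $1/100$.
\end{itemize}
The same holds for LO, with $m=n/2$.
\end{theorem}

The algorithm need not follow the central path or solve any linear system. The next result shows that the exponent two is optimal for the parameter $\bar\kappa$.

\begin{theorem}\label{t:upper}
Given an instance, $\epsilon>0$, and bounds $\omega\ge\omega(\epsilon/2)$ and $0<\sigma\le\sigma(\epsilon/2)$, a deterministic algorithm finds a strictly feasible pair with gap at most $\epsilon$ using
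$\Ocal\big((\omega/\sigma)^2\log(2+n\omega^2/\epsilon)\big)$ products.
\end{theorem}

Theorem~\ref{t:upper} uses only the last central point. Together, the theorems show that knowing the path to be well conditioned all the way to that point does not improve the exponent in a dimension-free bound.

The results have three limitations. Theorem~\ref{t:lower} concerns classical products, and does not bound quantum memory accesses. The constant $C_0$ is large, so we prove that some power of $n$ is necessary in the IF-IPM bound, but not that $\sqrt n$ is. Finally, Theorem~\ref{t:upper} is stated for $\bar\kappa$, which can exceed the condition number.

The hard instance is a chain of $K^2$ random rotations, where $K$ is proportional to $\kappa$. Every pair with small gap must carry a signal far along the chain. After every $K$ rotations there is a \emph{limiter}, which clips each coordinate of the signal. The rotations are planted so that the signal arrives as a multiple of a sign vector. The limiter then removes little of the signal, but blocks small perturbations of it in every coordinate. The Newton matrix therefore sees pieces of length $K$, while an algorithm must traverse a length of order $K^2$.

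Section~\ref{s:pre} reduces the construction to the choice of one orthogonal matrix. Section~\ref{s:chain} builds the chain, together with a well-conditioned curve along which the signal enters it. Section~\ref{s:path} turns this curve into a central path, and Section~\ref{s:tech} shows that the chain must be explored sequentially. Section~\ref{s:complexity} proves the two theorems.

\section{Preliminaries}\label{s:pre}
We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Let $L$ be the range of $Q_2$, so that feasibility means $X\in X_0+L$, $S\in S_0+L^\perp$ and $X,S\succeq0$.

\subsection{The nullspace Newton system}
Since $B$ is orthogonal, the Newton matrix of \cite{ANTZ} has the singular values of the map
\[
L\times L^\perp\ni(\Delta X,\Delta S)\mapsto H_P(\Delta X\,S+X\Delta S),
\]
where $H_P(Y)$ is the symmetric part of $PYP^{-1}$. The NT scaling is $P=W^{-1/2}$ with $W=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. At a central point the map becomes
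\begin{equation}\label{e:NT}
S^{1/2}\Delta X S^{1/2}+X^{1/2}\Delta S X^{1/2}.
\end{equation}
The two terms are orthogonal, so the map has norm at most $\omega(\nu)$.

\begin{lemma}\label{l:nbhd}
At a point of $\mathcal N_F$ with gap $\nu$, the NT Newton matrix has condition number $\Ocal(\bar\kappa(\nu))$.
\end{lemma}
\begin{proof}
The Newton decrement of the primal barrier problem at $X$ is at most $1/20$. A self-concordant function with decrement $\lambda<1$ has its minimizer within local distance $\lambda/(1-\lambda)$ \cite[Theorem 4.1.13]{Nesterov}. Hence $X\asymp X(\nu)$ and $W\asymp X(\nu)/\sqrt\nu$ in the semidefinite order.

The Newton map equals $(VD+DV)/2$, where $V=PXP$ has eigenvalues $\asymp\sqrt\nu$ and $D=P\Delta XP+P^{-1}\Delta SP^{-1}$. The two terms of $D$ are orthogonal, and $\operatorname{tr}(Y\Delta Y\Delta)$ is monotone in $Y\succeq0$ for symmetric $\Delta$. So the image of each direction has the same norm as under \eqref{e:NT} at the central point, up to constants.
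\end{proof}

\subsection{Instances from orthogonal matrices}
For an orthogonal $p\times p$ matrix $R$, let
\[
\Lcal(R)=\{(x,s)\in\R^p\times\R^p: x-s=R(x+s)\}.
\]
We have $x^\top s=0$ on $\Lcal(R)$. Fix $x^0,s^0>0$ with $x^0\circ s^0=\mathbf 1$, and call $(x,s)\ge0$ \emph{admissible} if it lies in $(x^0,s^0)+\Lcal(R)$.

\begin{proposition}\label{p:embed}
The data $R,x^0,s^0$ define an LO instance and an SDO instance of order $n=2p$, with $m=n/2$ and $m=\Theta(n^2)$ respectively, such that:
\begin{itemize}
\item[(a)] $X_0,S_0$ depend only on $x^0,s^0$, and a product costs one multiplication by $R$ or $R^\top$.
\item[(b)] For $\nu>0$ there is an admissible pair with $x(\nu)\circ s(\nu)=\nu\mathbf 1$. The central point is $X(\nu)=\operatorname{diag}(x(\nu),s(\nu))$, $S(\nu)=\operatorname{diag}(s(\nu),x(\nu))$.
\item[(c)] If $\|(s(\nu)\circ x,\ x(\nu)\circ s)\|\ge\sigma\|(x,s)\|$ on $\Lcal(R)$, then $\sigma(\nu)\ge\min\{\sigma,\sqrt\nu\}$.
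\item[(d)] From a feasible pair with gap at most $1/2$ one can read off an admissible pair with $x^\top s\le p/2$.
\end{itemize}
\end{proposition}
\begin{proof}
For LO, take
\[
B=\frac12\begin{pmatrix}I+R&I-R\\ I-R&I+R\end{pmatrix},
\]
with primal start $(x^0,s^0)$ and dual start $(s^0,x^0)$. Then $L=\Lcal(R)$, and $L^\perp$ is obtained by exchanging the two halves. A feasible pair thus consists of $(x,s)$ and $(s',x')$, where $(x,s)$ and $(x',s')$ are admissible. Their inner product is $x^\top s+x'^\top s'$, which gives (d). Part (a) is immediate. Part (b) follows from symmetry and uniqueness of the central point, and (c) follows from \eqref{e:NT}.

For SDO we use the same subspaces on the diagonal. Let $i\mapsto\bar\imath$ exchange the two halves of $[n]$, and let $E_{ij}$ be the symmetric matrix units. For $j\notin\{i,\bar\imath\}$, put $E_{ij}+E_{\bar\imath\bar\jmath}$ in $L$ and $E_{ij}-E_{\bar\imath\bar\jmath}$ in $L^\perp$. Put $E_{i\bar\imath}$ in $L^\perp$. The central path does not change, and on it $X_{ii}X_{\bar\imath\bar\imath}=S_{ii}S_{\bar\imath\bar\imath}=\nu$. By the arithmetic-geometric mean inequality, \eqref{e:NT} stretches each new basis vector by at least $\sqrt\nu$. Their images are orthogonal to each other and to the diagonal matrices, which gives (c). The diagonals of a feasible pair are feasible for the LO instance. They have the same gap, since $X\bullet S=S_0\bullet X+X_0\bullet S-X_0\bullet S_0$.
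\end{proof}

\begin{lemma}\label{l:perturb}
Let $\nu\in[1/4,1]$ and $\bar x\circ\bar s=\nu\mathbf 1$, with all entries of $\bar x,\bar s$ in $(0,\Lambda]$. Suppose $(\bar x,\bar s)$ is within distance $\delta$ of $(x^0,s^0)+\Lcal(R)$, where $\delta\Lambda$ is sufficiently small. Then $x_i(\nu)/\bar x_i=1+\Ocal(\delta\Lambda)$ for every $i$.
\end{lemma}
\begin{proof}
Put $\lambda_i=x_i(\nu)/\bar x_i$, $Z_i=(\lambda_i-1)^2/\lambda_i$ and $Z=\sum_iZ_i$. Then $(x(\nu)-\bar x)^\top(s(\nu)-\bar s)=-\nu Z$. Since $|\lambda_i^{\pm1}-1|\le\sqrt{Z_i}+Z_i$, both vectors have norm at most $\Lambda(\sqrt Z+Z)$. They become orthogonal after a change of norm at most $\delta$. Thus $\nu Z\le2\delta\Lambda(\sqrt Z+Z)+\delta^2$, and $\sqrt Z=\Ocal(\delta\Lambda)$.
\end{proof}

\section{A Well-Conditioned Chain}\label{s:chain}
From now on $K$ is a sufficiently large integer, and
\[
t=K^2,\qquad N=K^{10},\qquad M=K^{32},\qquad\delta=K^{-6}.
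\]
The chain has \emph{nodes} $0,\dots,t$. Its hidden data are sign vectors $\xi_1,\dots,\xi_t\in\{\pm1\}^N$ and orthogonal $N\times N$ matrices $U_1,\dots,U_t$ with
\begin{equation}\label{e:plant}
\|U_i\xi_{i-1}-\xi_i\|\le\delta,\qquad\xi_0=\mathbf 1.
\end{equation}

\subsection{The linear equations}
All variables come in vectors of length $N$, whose positions we call \emph{channels}. An \emph{element} $e$ of multiplicity $k$ has variables $x_{e,\pm,i},s_{e,\pm,i}\in\R^N$ for $i\in[k]$. Its \emph{odd parts} and its incoming and outgoing \emph{waves} are
\begin{gather*}
\alpha_e=\frac1{2k}\sum_i(x_{e,+,i}-x_{e,-,i}),\qquad \beta_e=\frac1{2k}\sum_i(s_{e,+,i}-s_{e,-,i}),\\
\win(e)=\alpha_e-\beta_e,\qquad\wout(e)=\alpha_e+\beta_e.
\end{gather*}
The chain consists of $K$ segments and $K-1$ junctions.
\begin{itemize}
\item Segment $j$ has forward and backward \emph{line elements} $\ef_{j,i},\eb_{j,i}$ of multiplicity $K$, for $0\le i\le K$. They sit at node $(j-1)K+i$. The segment also has a \emph{meter} $(x_{\emm_j},s_{\emm_j})$.
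\item Junction $j$ sits at node $jK$. It has two elements of multiplicity one, a \emph{limiter} $\el_j$ and a \emph{guard} $\eg_j$. It also has $M$ \emph{switches}, each with variables $(x'_k,s'_k)$ and $(x''_k,s''_k)$.
\end{itemize}
The switches let us vary the strength with which the limiter is attached to the chain. The meters and guards bound the amount of signal that a feasible solution can discard.

Let $\tau=1/(4(K+1))$. With $e$ ranging over the line elements of segment $j$, we impose
\begin{equation}\label{e:even}
x_{e,\pm,i}=\pm\alpha_e+\tau s_{\emm_j},\quad x_{\emm_j}=-\tau\sum_{e,\pm,i}s_{e,\pm,i},\quad x_{\el_j,\pm}=\pm\alpha_{\el_j},\quad x_{\eg_j,\pm}=\pm\alpha_{\eg_j}.
\end{equation}
For $i\in[K]$ and $U=U_{(j-1)K+i}$, we impose the \emph{links}
\begin{equation}\label{e:link}
\win(\ef_{j,i})=U\wout(\ef_{j,i-1}),\qquad\win(\eb_{j,i-1})=U^\top\wout(\eb_{j,i}).
\end{equation}
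Define vectors $V_j^\pm,J_j^\pm$ at the two ends of segment $j$ by
\begin{align*}
V_j^-+J_j^-&=\win(\ef_{j,0}),& V_j^++J_j^+&=\wout(\ef_{j,K}),\\
V_j^--J_j^-&=\wout(\eb_{j,0}),& V_j^+-J_j^+&=\win(\eb_{j,K}),
\end{align*}
and abbreviate
\[
u_0=J_1^-,\quad u_j=V_j^+,\quad y_j=J_j^+-V_{j+1}^-,\quad z_j'=Ku_j+\beta_{\eg_j},\quad z_j''=\beta_{\el_j}.
\]
At the ends of the chain we impose $u_0=u_K=0$. At junction $j$, with $\mu=\sqrt{2/M}$, we impose
\begin{subequations}\label{e:junction}
\begin{align}
J_{j+1}^-&=u_j,&\alpha_{\eg_j}&=y_j,\label{e:ja}\\
x_k'-s_k''&=\mu z_j',&x_k''+s_k'&=\mu z_j''\quad(k\in[M]),\label{e:jb}\\
y_j&=-\tfrac\mu2\textstyle\sum_ks_k',&\alpha_{\el_j}&=-\tfrac\mu2\textstyle\sum_ks_k''.\label{e:jc}
\end{align}
\end{subequations}
Let $\Lcal_0$ be the solution space of all these equations.

\begin{lemma}\label{l:orth}
We have $\Lcal_0=\Lcal(R_0)$ for an orthogonal matrix $R_0$. Multiplying by $R_0$ or $R_0^\top$ takes one multiplication by each $U_i$ and each $U_i^\top$, all in parallel. If $v$ has zero odd part on every line element, then $R_0v$ does not depend on the hidden data.
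\end{lemma}
\begin{proof}
Split $x-s$ and $x+s$ orthogonally into the waves and the remaining components. A wave of multiplicity $k$ has weight $2k$ in the squared norm. The equations fall into groups: \eqref{e:even}, each link equation, each end, and each junction. These groups partition the components. Each consists of some number $d$ of equations, between $d$ components of $x-s$ and $d$ components of $x+s$.

Each group forces its two sets of components to have equal norms. This is clear for links and ends. In \eqref{e:even}, the terms with $\tau$ cancel in $x^\top s$. At a junction, a quarter of the difference of the squared norms is
\begin{multline*}
2Ku_j^\top y_j+2\alpha_{\eg_j}^\top\beta_{\eg_j}+2\alpha_{\el_j}^\top\beta_{\el_j}+\sum_k(x_k'^\top s_k'+x_k''^\top s_k'')\\
=z_j'^\top\Big(2y_j+\mu\sum_ks_k'\Big)+z_j''^\top\Big(2\alpha_{\el_j}+\mu\sum_ks_k''\Big)=0.
\end{multline*}
A subspace of $\R^d\times\R^d$ of dimension at least $d$ with this property is the graph of an orthogonal matrix. Only the links involve hidden data.
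\end{proof}

For a vector $v$ at node $i$, write $\hat v=(U_i\cdots U_1)^\top v$. Since $\wout(e)-\win(e)=2\beta_e$, the links alone imply
\begin{equation}\label{e:transport}
\hat J_j^+-\hat J_j^-=\sum_e\hat\beta_e,\qquad\hat V_j^+-\hat V_j^-=\sum_e\pm\hat\beta_e,
\end{equation}
where $e$ ranges over the line elements of segment $j$.

We will shift $\Lcal_0$ in two ways. Let $o(a)$ be the pair with $x=10$ on the guards, $x=3$ on the meters, $x_{\ef_{1,0},\pm,i}=-s_{\ef_{1,0},\pm,i}=\pm a\xi_0$, and zeros elsewhere. Let $\Zcal$ be spanned by the pairs supported on switches, and by the pairs $(x,0)$ with $x$ the indicator vector of a line element or a limiter. Every point of $\Lcal_0+o(a)+\Zcal$ satisfies \eqref{e:link}, \eqref{e:ja} and
\begin{equation}\label{e:shifted}
u_0=a\xi_0,\qquad x_{\eg_j,\pm}=10\cdot\mathbf 1\pm y_j,\qquad x_{\emm_j}=3\cdot\mathbf 1-\tau\sum_{e,\pm,i}s_{e,\pm,i}.
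\end{equation}

\subsection{The reference curve}
We define a point $(\bar x,\bar s)$ for each $\nu\in[1/4,1]$. An element at node $i$ with \emph{amplitude} $a$ and \emph{ratio} $\rho>0$ receives the values
\begin{equation}\label{e:element}
\bar x_\pm=r\mathbf 1\pm a\xi_i,\qquad\bar s_\pm=\rho\,(r\mathbf 1\mp a\xi_i),\qquad r=\sqrt{a^2+\nu/\rho},
\end{equation}
in all its copies. Then $\bar x\circ\bar s=\nu\mathbf 1$, $\alpha=a\xi_i$ and $\beta=-\rho a\xi_i$. All waves are thus multiples of the local sign vector. In this subsection, $V,J,y,z',z''$ denote the scalar multipliers.

\paragraph{The signal.} Put
\[
a_0=(1-\nu)K/40,\qquad a_j=\max\{a_{j-1}/K,\ a_{j-1}-1\},\qquad d_j=a_{j-1}-a_j.
\]
Then $d_j=\min\{1,(K-1)a_j\}$. Consequently $d_{j+1}\le d_j$ and $a_j/K\le d_j/40$. Also $a_K\le K^{-K/2}$.

\paragraph{The segments.} Line elements have ratio $K^{-2}$, so each multiplies its wave by $(1-K^{-2})/(1+K^{-2})$. Write $e^{-\eta}$ for the $(K+1)$-st power of this number, and note that $0<\eta\le3/K$. The scalar waves in segment $j$ are determined by requiring that they agree across links, that $J_j^-=a_{j-1}$, and that $V_j^+=a_j$. Indeed, $V_j^-\pm J_j^-=e^{\pm\eta}(V_j^+\pm J_j^+)$ gives
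\[
J_j^+=\frac{a_{j-1}-a_j\sinh\eta}{\cosh\eta},\qquad V_j^-=\frac{a_j+a_{j-1}\sinh\eta}{\cosh\eta}.
\]
All these waves and amplitudes are at most $K$ in absolute value, and
\[
y_j=\frac{d_j+d_{j+1}-2a_j\sinh\eta}{\cosh\eta}\in\big[\tfrac34d_j,\ 2d_j\big].
\]
Define $\bar x_{\emm_j}$ by \eqref{e:shifted}. Since $r\le\sqrt2K$ on the line elements, its entries have a common value in $[3-\sqrt2,3]$. Put $\bar s_{\emm_j}=\nu/\bar x_{\emm_j}$.

\paragraph{The junctions.} The guard has amplitude $y_j$ and ratio $\nu/(100-y_j^2)$, so that $r=10$. This gives
\[
z_j'=Ka_j-\frac{\nu y_j}{100-y_j^2}\in\big[\tfrac12Ka_j,\ Ka_j\big].
\]
Let $\theta_j=1/(1+a_j)\ge1/K$. Switch $k$ has ratio $\rho_k=K^{4\chi_k-2}$, where $\chi_k$ is the number $M\theta_j-k+1$ clipped to $[0,1]$. Thus the first $\lfloor M\theta_j\rfloor$ switches are \emph{on} ($\rho_k=K^2$), and all others but at most one are \emph{off} ($\rho_k=K^{-2}$). Put
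\[
\ell_j=\frac1M\sum_k\frac{\rho_k}{1+\rho_k^2}\le\frac2{K^2},\qquad\gamma_j=\frac1M\sum_k\frac{\rho_k^2}{1+\rho_k^2}\asymp\theta_j,
\]
and
\begin{equation}\label{e:phipsi}
\phi_j=\frac{y_j-\ell_jz_j'}{\gamma_j}\asymp d_j(1+a_j),\qquad\psi_j=\gamma_jz_j'-\ell_j\phi_j\asymp\frac{Ka_j}{1+a_j}.
\end{equation}
The first estimate uses $\ell_jz_j'\le d_j/20$. The second uses $\ell_j\phi_j\lesssim d_j/K$ and $Ka_j/(1+a_j)\ge d_j/2$.

The limiter has amplitude $\psi_j$ and ratio $\phi_j/\psi_j$, extended by continuity to $a_j=0$. Hence $z_j''=-\phi_j$. On the switches we set $\bar s=\nu/\bar x$, where
\[
\bar x_k'=\sqrt{\nu/\rho_k}\,\mathbf 1+\mu\,\frac{z_j'-\rho_kz_j''}{1+\rho_k^2}\,\xi_{jK},\qquad
\bar x_k''=\sqrt{\nu/\rho_k}\,\mathbf 1+\mu\,\frac{z_j''+\rho_kz_j'}{1+\rho_k^2}\,\xi_{jK}.
\]

\begin{lemma}\label{l:curve}
For $\nu\in[1/4,1]$ we have $\bar x\circ\bar s=\nu\mathbf 1$, and the following hold.
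\begin{itemize}
\item[(a)] All entries of $\bar x,\bar s$ are positive and $\Ocal(K)$. We have $\bar x\asymp K$ on line elements, $\bar x\asymp1$ on guards and meters, and $\bar x\asymp\rho_k^{-1/2}$ on switch $k$. In each channel of limiter $j$, one entry of $\bar x$ is $\gtrsim1$ and one entry of $\bar s$ is $\gtrsim1/\theta_j$.
\item[(b)] There is $\zeta(\nu)\in\Zcal$ such that $(\bar x,\bar s)$ is within distance $K^{-3}$ of $\Lcal_0+o(a_0)+\zeta(\nu)$. The function $\zeta$ does not depend on the hidden data. Its entries and their Lipschitz constants are at most $K^{\Ocal(1)}$ in absolute value.
\item[(c)] At $\nu=1$ the distance in (b) is zero, and $(\bar x,\bar s)$ does not depend on the hidden data.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), only the limiter needs an argument. By \eqref{e:element}, its larger $\bar x$ entry is $\asymp\max\{\psi_j,\sqrt{\psi_j/\phi_j}\}$, and its larger $\bar s$ entry is $\asymp\max\{\phi_j,\sqrt{\phi_j/\psi_j}\}$. If $a_j\le1/K$, then $\phi_j\asymp\psi_j\lesssim1$, and both entries are $\asymp1$. If $a_j\ge1/K$, then $d_j\asymp1$ and $\phi_j\psi_j\gtrsim1$. The entries are then $\asymp Ka_j/(1+a_j)$ and $\asymp1+a_j$, as required.

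For (b), let the $x$ component of $\zeta$ equal $r$ on each limiter, and $r$ minus $\tau$ times the common entry of $\bar s_{\emm_j}$ on each line element. On switch $k$, let $\zeta$ equal $(\sqrt{\nu/\rho_k},\sqrt{\nu\rho_k})$.

Replace $\bar s$ on each switch by its linearization $\sqrt{\nu\rho_k}-\rho_k(\bar x-\sqrt{\nu/\rho_k})$. This changes at most $2KMN$ entries by $\Ocal(K^7/M)$ each, for a total norm of $\Ocal(K^{-3.5})$. After subtracting $o(a_0)+\zeta$, equations \eqref{e:even}, \eqref{e:ja}, \eqref{e:jb} and $u_0=0$ hold by construction. Equations \eqref{e:jc} read $y_j=\ell_jz_j'-\gamma_jz_j''$ and $\psi_j=\gamma_jz_j'+\ell_jz_j''$, which is \eqref{e:phipsi}.

By \eqref{e:plant}, each of the $2K^2$ link equations fails by at most $K\delta$. The equation $u_K=0$ fails by $a_K\sqrt N$. We repair these by changing the incoming waves, at a total cost of $\Ocal(K^{-3.5})$ in norm.

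The numbers $a_j$ are $K$-Lipschitz in $\nu$. The entries of $\zeta$ are obtained from $\nu$, the $a_j$ and the ratios by sums, products, quotients and square roots, nested to constant depth. Denominators and radicands are at least $K^{-\Ocal(1)}$, except in $\phi_j/\psi_j$. There we cancel the common factor $a_j$. The quantities $d_j/a_j=\min\{1/a_j,K-1\}$ and $d_{j+1}/a_j=\min\{1/a_j,1-1/K\}$ are $K^2$-Lipschitz in $a_j$, and $\phi_j/a_j$ and $\psi_j/a_j$ lie between $\Omega(1)$ and $\Ocal(K)$. This proves (b). At $\nu=1$ all amplitudes vanish, which gives (c).
\end{proof}

\subsection{Conditioning along the curve}
\begin{proposition}\label{p:cond}
For every $\nu\in[1/4,1]$ and every $(x,s)\in\Lcal_0$,
\[
\|(x,s)\|\lesssim E:=\|(\bar s\circ x,\ \bar x\circ s)\|.
\]
\end{proposition}
\begin{proof}
We use Lemma~\ref{l:curve}(a) throughout. A symbol without its index $j$ denotes the concatenation over $j$, and $z=(z',z'')$.

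\emph{Switches.} On each switch, either the $x$ variables or the $s$ variables have weights $\gtrsim1$ in $E$. By \eqref{e:jb}, all switch variables together therefore have norm $\lesssim E+\|z\|$. For the switches that are neither on nor off, of which each junction has at most one, the bound is $E+\mu\|z\|$. The $s$ variables of the off switches and the $x$ variables of the on switches have norm $\lesssim E/K$. Substitute \eqref{e:jb} for the on switches into \eqref{e:jc}, and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{e:transformer}
y_j=-\theta_jz_j''+\varepsilon_j',\qquad\alpha_{\el_j}=\theta_jz_j'+\varepsilon_j'',\qquad\|(\varepsilon',\varepsilon'')\|\lesssim E/K+\|z\|/M.
\end{equation}
Put $E'=E+K\|z\|/M$.

\emph{Limiters.} In each channel of limiter $j$, one of the entries $\pm\alpha_{\el_j}$ has weight $\gtrsim1/\theta_j$. So $\sum_j\|\alpha_{\el_j}\|^2/\theta_j^2\lesssim E^2$. As $\theta_j\ge1/K$, equation \eqref{e:transformer} gives $\|z'\|\lesssim E'$. Since $\|\beta_\eg\|\lesssim E$, it follows that $\|u\|\lesssim E'/K$.

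\emph{Segments.} The $s$ variables of the line elements have norm $\lesssim E/K$. The multiplicity is $K$, so $\sum\|\beta_e\|^2\lesssim E^2/K^3$ over all line elements. Let
\[
D_j=\|u_{j-1}\|+\|u_j\|+\sum_{e\text{ in segment }j}\|\beta_e\|.
\]
Then $\sum_jD_j^2\lesssim E'^2/K^2$. We have $J_j^-=u_{j-1}$ and $V_j^+=u_j$, so \eqref{e:transport} bounds all four end vectors of segment $j$ by $D_j$. Following the links, every wave and every $\alpha_e$ in the segment has norm $\Ocal(D_j)$. Hence $\|y\|\lesssim E'/K$. The odd parts of $x$ on the line elements contribute $\Ocal(K^2\sum_jD_j^2)=\Ocal(E'^2)$ to $\|x\|^2$.

\emph{Conclusion.} Now \eqref{e:transformer} gives $\|z''\|\lesssim E'$. Thus $\|z\|\lesssim E+K\|z\|/M$, and both $\|z\|$ and $E'$ are $\Ocal(E)$. This bounds the switch variables. The $s$ variables of line elements, guards and meters have weights $\gtrsim1$. So does one $s$ entry in each channel of a limiter, and the other entry differs from it by twice an entry of $z_j''$. The remaining $x$ variables are given by \eqref{e:even}. There the coupling between a meter and its segment has norm $\tau\sqrt{4K(K+1)}\le1$.
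\end{proof}

\section{Turning the Reference Curve into a Central Path}\label{s:path}
The reference curve moves in an affine space whose offset depends on $\nu$. We now add variables whose own central values supply this offset.

A \emph{network} consists of units arranged in layers. Each unit computes a number $x>0$ as an affine function of the outputs of earlier layers, and outputs $s=\nu/x$. The first layer is a single unit, the \emph{clock}, with $x=1$ and $s=\nu$.

\begin{lemma}\label{l:network}
Fix $b\ge1$. Consider any family of functions on $[1/4,1]$ whose absolute values and Lipschitz constants are at most $K^b$. There is a network with $\Ocal(1)$ layers, $K^{\Ocal(1)}$ units and $1\le x\le4K$ in every unit, such that each function is within $K^{-b}$ of an affine function of the outputs, with equality at $\nu=1$. All coefficients are at most $K^{\Ocal(1)}$ in absolute value. The implied constants depend only on $b$.
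\end{lemma}
\begin{proof}
Call a function \emph{available} if it is affine in the outputs constructed so far. A unit with $x=1+\nu$ makes $q(\nu)/(1+\nu)$ available for every quadratic $q$. Fix $v\in[0,2]$ and put
\[
g=\nu(1+\nu),\qquad p_h=(\nu-v)^2+K^{-h}g,\qquad c_h=K^{-h}-K^{-h-1}.
\]
A unit with $x=4p_0/(1+\nu)\in[1,20]$ makes $g/p_0$ available. Observe that
\[
p_{h+1}/p_h=1-c_hg/p_h\in[1/K,1],\qquad p_h/p_{h+1}=1+c_hg/p_{h+1}.
\]
If $g/p_h$ is available, a unit with $x=Kp_{h+1}/p_h$ makes $\nu g/p_{h+1}$ available. If $\nu g/p_h$ is available, a unit with $x=4K\nu p_{h+1}/p_h$ makes $g/p_{h+1}$ available. So $g/p_{2H}$ is available after $2H$ further layers, with coefficients $K^{\Ocal(H)}$.

With $w=K^{-H}\sqrt g$, this function is a constant multiple of $\sqrt g\,P_w(\nu-v)$, where $P_w(r)=w/(\pi(r^2+w^2))$ is the Poisson kernel. Given a function $f$ in the family, extend $f/\sqrt g$ to an $\Ocal(K^b)$-Lipschitz function $\tilde f$ supported in $[0,2]$. Then
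\[
\sqrt g\int\tilde f(v)P_w(\nu-v)\,dv=f(\nu)+\Ocal\big(K^bw\log(1/w)\big).
\]
Choose an integer $H\ge2b+1$. Replacing the integral by a Riemann sum of mesh $K^{-2H-2b-1}$ adds an error $\Ocal(K^{-b-1})$. We build the units above in parallel for all grid points $v$, and adjust the constant term to get equality at $\nu=1$.
\end{proof}

\begin{proposition}\label{p:path}
There are $p=K^{\Ocal(1)}$, an orthogonal $p\times p$ matrix $R$, and $x^0,s^0>0$ with $x^0\circ s^0=\mathbf 1$, such that the following hold for the instances of Proposition~\ref{p:embed}.
\begin{itemize}
\item[(a)] $x^0,s^0$ do not depend on the hidden data. Multiplying by $R$ or $R^\top$ takes one multiplication by $R_0$ or $R_0^\top$.
\item[(b)] $\omega(\nu)\lesssim K$ and $\sigma(\nu)\gtrsim1$ for all $\nu\in[1/4,1]$.
\item[(c)] If $(x,s)$ is admissible and $x^\top s\le p/2$, then its chain coordinates lie in $\Lcal_0+o(a)+\Zcal$ for some $a\in[K/200,K/40]$.
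\end{itemize}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:network} to the coordinates of $\zeta$ in a fixed orthonormal basis of $\Zcal$. We obtain an affine map $\tilde\zeta$ from network outputs to $\Zcal$ that reproduces $\zeta(\nu)$ within $K^{-3}$, and exactly at $\nu=1$.

Add $W_i$ copies of each unit in layer $i$ as new coordinates. Later layers read the \emph{mean} of $s$ over the copies of a unit. Let $s_c$ be this mean for the clock. Extend $(\bar x,\bar s)$ by giving every copy the values that its unit computes. Put $R_1=(-I)\oplus R_0$, and
\[
w^\pm=(x-s)\pm R_1(x+s).
\]
On network coordinates, $w^-=2x$ and $w^+=-2s$. Consider two requirements:
\begin{itemize}
\item[(i)] Each copy of a unit has the value $x$ prescribed by the means of the earlier layers.
\item[(ii)] The chain coordinates lie in $\Lcal_0+o((1-s_c)K/40)+\tilde\zeta(\text{means})$.
\end{itemize}
Together they form a linear system $w^-=Fw^++q$, in which $F$ maps each layer to later layers and to the chain. The matrix $F$ does not depend on the hidden data. This follows from Lemma~\ref{l:orth}, because in each offset the vector $x+s$ has zero odd part on the line elements.

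Let $n_i\ge K$ count the coordinates that come after layer $i$, including the chain. Since the layer is read through means, its block of columns in $F$ has norm at most $n_i^{\Ocal(1)}/\sqrt{W_i}$. At the reference point, the part of $w^+$ on those $n_i$ coordinates has norm $\Ocal(K\sqrt{n_i})$. Starting from the last layer, choose each $W_i$ to be a sufficiently high fixed power of $n_i$. Then $\|F\|\le K^{-3}$, we have $\|F^\top w^+\|\le K^{-3}$ along the reference curve, and at least $99\%$ of all coordinates are copies of the clock. There are $\Ocal(1)$ layers, so $p=K^{\Ocal(1)}$.

Now let $G=F-F^\top$, and replace the system by
\begin{equation}\label{e:full}
w^-=Gw^++q'.
\end{equation}
Let $(x^0,s^0)$ be the reference point at $\nu=1$. It satisfies (i) and (ii) exactly. Choose $q'=q+F^\top w^+(x^0,s^0)$, so that it also satisfies \eqref{e:full}. The solution set of \eqref{e:full} is $(x^0,s^0)+\Lcal(R)$, where
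\[
R=(I-G)^{-1}(I+G)R_1.
\]
This matrix is orthogonal because $G$ is skew-symmetric. Part (a) follows, using Lemma~\ref{l:curve}(c).

The reference point at any $\nu\in[1/4,1]$ satisfies \eqref{e:full} up to $\Ocal(K^{-3})$. Since $\|(I-G)^{-1}\|\le1$, it is within $\Ocal(K^{-3})$ of the solution set. By Lemma~\ref{l:perturb}, the central point agrees with it entrywise up to factors $1+\Ocal(K^{-2})$. Hence $\omega(\nu)\lesssim K$.

The inequality of Proposition~\ref{p:cond} extends to $\Lcal(R_1)$, because there $x=0$ on the network coordinates and $\bar x\ge1$. We have $\|R-R_1\|\le4K^{-3}$, and all weights are $\Ocal(K)$. So the inequality also holds on $\Lcal(R)$, with the central point as weights. Proposition~\ref{p:embed}(c) now gives (b).

For (c), note that $F^\top$ has zero rows on the chain. Every admissible pair therefore satisfies (ii) exactly, and it remains to show $s_c\le4/5$. Orthogonality gives
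\[
x(\tfrac14)^\top s+s(\tfrac14)^\top x=x^\top s+p/4\le3p/4.
\]
All terms are nonnegative, and the copies of the clock contribute at least $(0.99)^2p\,s_c$.
\end{proof}

\section{Technical Results on the Hidden Data}\label{s:tech}
We first show that a small gap forces the signal far along the chain. Let $j_*$ be the largest even integer that is at most $K/10^4$, and put $i_*=j_*K=\Omega(K^2)$.

\begin{lemma}\label{l:signal}
If $(x,s)$ is admissible and $x^\top s\le p/2$, then $u_{j_*}\ne0$ and $\xi_{i_*}^\top u_{j_*}>N^{1/4}\|u_{j_*}\|$.
\end{lemma}
\begin{proof}
By Proposition~\ref{p:path}(c), equations \eqref{e:link}, \eqref{e:ja} and \eqref{e:shifted} hold with $a\in[K/200,K/40]$. Nonnegativity on the guards gives $\|y_j\|_\infty\le10$. Nonnegativity on the meter and the line elements gives, in every segment and channel $l$,
\[
\sum_e|(\beta_e)_l|\le\frac{3}{2K\tau}\le7.
\]
We have $u_{j-1}=J_j^-$, $J_j^+=V_{j+1}^-+y_j$ and $V_{j+1}^+=u_{j+1}$. By \eqref{e:transport},
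\begin{equation}\label{e:telescope}
\hat u_{j+1}=\hat u_{j-1}-\hat y_j+\sum_{e\text{ in segments }j,\,j+1}\pm\hat\beta_e.
\end{equation}
Let $h_i=U_i\cdots U_1\xi_0$. By \eqref{e:plant}, $\|h_i-\xi_i\|\le t\delta\le1$, so $\|h_i\|_\infty\le2$. Take the inner product of \eqref{e:telescope} with $\xi_0$, and sum over odd $j<j_*$. This gives
\[
h_{i_*}^\top u_{j_*}\ge aN-\tfrac{j_*}2\cdot2N(10+7+7)\ge KN/400.
\]
Each of the $\Ocal(K^2)$ vectors $y_j,\beta_e$ has norm $\Ocal(\sqrt N)$. So \eqref{e:telescope} also gives $\|u_{j_*}\|\lesssim K^2\sqrt N$. Therefore
\[
\xi_{i_*}^\top u_{j_*}/\|u_{j_*}\|\ge\Omega(\sqrt N/K)-1>N^{1/4}.\qedhere
\]
\end{proof}

We now specify the distribution. The vectors $\xi_1,\dots,\xi_t$ are independent and uniform in $\{\pm1\}^N$. Given these, the matrices $U_i$ are independent and Haar distributed, conditioned on \eqref{e:plant}. In one \emph{round}, an algorithm chooses one vector for each $U_i$ and one for each $U_i^\top$, and receives all the products.

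\begin{lemma}\label{l:hidden}
Suppose an algorithm makes fewer than $i_*$ rounds and outputs a unit vector $v$. Then $|\xi_{i_*}^\top v|>N^{1/4}$ with probability at most $\exp(\Ocal(K^4\log K)-K^5/4)$.
\end{lemma}
\begin{proof}
We may fix the randomness of the algorithm. We help it by revealing $\xi_r$ and $U_r$ after round $r$. In round $r$ it then suffices to answer the queries to links $i>r$. Announce these queries and answers one vector at a time, and finally announce $v$ as a vector at node $i_*$. There are at most $5t^2$ announcements.

At any moment, let $F_i$ be the span of the vectors announced at node $i\ge1$ before $\xi_i$ was revealed. Then $\dim F_i\le5t$. Let $m_i$ be the squared norm of the projection of $\xi_i$ onto $F_i$. Each announcement changes at most one $m_i$. If $|\xi_{i_*}^\top v|>N^{1/4}$, then at some moment, for some node $j$,
\begin{equation}\label{e:event}
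m_j>\sqrt N\quad\text{and}\quad m_i\le\sqrt N\ \text{ for all }i\ne j.
\end{equation}
Fix the moment and $j$. We bound the probability of \eqref{e:event}.

\emph{A reference experiment.} Answer the queries using independent, unconditioned Haar matrices. When $U_r$ is to be revealed, draw it from its true conditional law given $\xi_{r-1},\xi_r$ and the answers recorded for link $r$. (If no consistent matrix exists, draw it arbitrarily.) In this experiment, $\xi_i$ is independent of everything announced or revealed before it.

The answers recorded for link $i$ amount to an equation $UY=Y'$. Here $Y,Y'$ have $k\le2t$ orthonormal columns, lying in $F_{i-1}$ and $F_i$ respectively. By Bayes' rule, the true law of the sign vectors and the transcript has density $\prod_{i=2}^t\Lambda_i$ with respect to the reference law, where
\[
\Lambda_i=\frac{\Pr[\,\|U\xi_{i-1}-\xi_i\|\le\delta\mid UY=Y'\,]}{\Pr[\,\|U\xi_{i-1}-\xi_i\|\le\delta\,]}
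\]
and $U$ is Haar distributed.

\emph{The likelihood ratios.} A cap of angular radius $\varphi\le\pi/2$ on the unit sphere of $\R^d$ has normalized measure between $\sin^{d-1}\varphi/(\pi d)$ and $\sin^{d-1}\varphi/2$. This follows by substituting $\sin\vartheta=r\sin\varphi$ in $\int_0^\varphi\sin^{d-2}\vartheta\,d\vartheta$. So the denominator of $\Lambda_i$ is at least $(\delta/\sqrt N)^{N-1}/(2\pi N)$.

Suppose $m=m_{i-1}\le\sqrt N$. Given $UY=Y'$, the vector $U\xi_{i-1}$ is uniform on a sphere of dimension $N-k-1$ and radius at least $\sqrt{N-m}$. The numerator is thus at most $\frac12(\delta/\sqrt{N-m})^{N-k-1}$, and
\begin{equation}\label{e:ratio}
\Lambda_i\le\pi N\Big(\frac{\sqrt N}\delta\Big)^{2t}\Big(1-\frac mN\Big)^{-N/2}\le e^{\Ocal(t\log K)}\,e^{m/2}.
\end{equation}
By transposition, the same bound holds with $m=m_i$ if $m_i\le\sqrt N$.

On the event \eqref{e:event}, apply \eqref{e:ratio} with $m_{i-1}$ for $i\le j$, and with $m_i$ for $i>j$. Each node other than $j$ is used at most once, and $j$ is not used. The true probability of \eqref{e:event} is therefore at most
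\begin{equation}\label{e:ref}
e^{\Ocal(t^2\log K)}\ \mathbb E_{\rm ref}\Big[e^{(m_j-\sqrt N)/4}\prod_{i\ne j}e^{m_i/2}\Big].
\end{equation}

\emph{Moments.} Let $P$ be a fixed orthogonal projector of rank at most $5t$, let $\xi$ be a uniform sign vector, and let $g$ be a standard Gaussian vector. For $0\le\lambda<1$,
\[
\mathbb E\,e^{\lambda\|P\xi\|^2/2}=\mathbb E\,e^{\sqrt\lambda\,g^\top P\xi}\le\mathbb E\,e^{\lambda\|Pg\|^2/2}\le(1-\lambda)^{-5t/2}.
\]
Taking $\lambda=1-1/N$ and using $\|P\xi\|^2\le N$ gives $\mathbb E\,e^{\|P\xi\|^2/2}\le e^{\Ocal(t\log K)}$.

In the reference experiment, reveal the remaining sign vectors in order after the fixed moment. Then $F_i$ and $m_1,\dots,m_{i-1}$ are determined before $\xi_i$ is revealed. Conditioning successively bounds \eqref{e:ref} by $\exp(\Ocal(t^2\log K)-\sqrt N/4)$. A union bound over the moments and the nodes completes the proof.
\end{proof}

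\section{Complexity}\label{s:complexity}
\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{t:lower}]
Draw the hidden data as in Section~\ref{s:tech}, and form the instance given by Propositions~\ref{p:path} and~\ref{p:embed}. Its order is $2p=K^{\Ocal(1)}$. Take $K=\lfloor c'\kappa\rfloor$ for a sufficiently small constant $c'$. Part (a) follows from Proposition~\ref{p:path}(b) and Lemma~\ref{l:nbhd}.

The input $n,m,X_0,S_0$ does not depend on the hidden data. By Lemma~\ref{l:orth} and part (a) of both propositions, each product can be simulated in one round. A feasible pair with gap at most $1/2$ yields an admissible pair with $x^\top s\le p/2$. By Lemma~\ref{l:signal}, this in turn yields a unit vector $v$ with $\xi_{i_*}^\top v>N^{1/4}$. By Lemma~\ref{l:hidden}, fewer than $i_*=\Omega(\kappa^2)$ products achieve this with probability $o(1)$.
\end{proof}

\begin{corollary}\label{c:tradeoff}
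Let $a,b\ge0$. Suppose an algorithm in the model of Definition~\ref{d:model} halves the gap with probability at least $1/2$ using $\widetilde{\Ocal}(n^a\kappa^b)$ products, where $\kappa$ bounds the condition numbers of the Newton systems as in Theorem~\ref{t:lower}(a). Then $C_0a+b\ge2$, for LO as well as for SDO. In particular, for no $b<2$ do $n^{o(1)}\kappa^b$ products suffice.
\end{corollary}
\begin{proof}
On the instances of Theorem~\ref{t:lower}, the algorithm uses $\widetilde{\Ocal}(\kappa^{C_0a+b})$ products.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\nu=\epsilon/2$, let $(X^*,S^*)$ be the central point at $\nu$, and let $\Pi=Q_2Q_2^\top$. For a symmetric matrix $W$, put
\begin{gather*}
X(W)=\tfrac12\big((W^2+4\nu I)^{1/2}+W\big),\qquad S(W)=X(W)-W,\\
T(W)=X_0-S_0+(2\Pi-I)\big(X(W)+S(W)-X_0-S_0\big).
\end{gather*}
Then $X(W)S(W)=\nu I$, and $W^*=X^*-S^*$ is a fixed point of $T$. Evaluating $T$ takes two products.

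Consider two arguments $W,W'$, with associated pairs $(X,S)$ and $(X',S')$. Put $G=X^{1/2}S'^{1/2}-S^{1/2}X'^{1/2}$. Expanding the squares gives
\begin{equation}\label{e:nonexp}
\|W-W'\|_F^2-\|T(W)-T(W')\|_F^2=-4(X-X')\bullet(S-S')=4\|G\|_F^2.
\end{equation}
So $T$ is nonexpansive. Let $\widetilde T$ be $T$ followed by projection onto the operator norm ball of radius $\omega$. This ball contains $W^*$.

We claim that every $W$ in the ball satisfies
\begin{equation}\label{e:errorbound}
r:=\|W-W^*\|_F\lesssim(\omega/\sigma)^2f,\qquad\text{where } f:=\|W-\widetilde T(W)\|_F.
\end{equation}
Take $W'=W^*$ in \eqref{e:nonexp}, and write $\Delta X=X-X^*$ and $\Delta S=S-S^*$. By the projection inequality,
\[
4\|G\|_F^2+\|T(W)-\widetilde T(W)\|_F^2\le r^2-\|\widetilde T(W)-W^*\|_F^2\le2rf.
\]
Since $f\le2r$, the matrix $W-T(W)=2(I-\Pi)\Delta X-2\Pi\Delta S$ has norm $\Ocal(\sqrt{rf})$. So do its two orthogonal terms. Moreover, $\|X\|,\|S\|\le\omega+\sqrt\nu\le2\omega$, and
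\[
\Delta X\,S^*=X^{1/2}GS^{*1/2},\qquad\Delta S\,X^*=-S^{1/2}GX^{*1/2}.
\]
Both matrices thus have norm $\Ocal(\omega\sqrt{rf})$. It follows that
\[
\big\|H_I\big((\Pi\Delta X)S^*+X^*((I-\Pi)\Delta S)\big)\big\|_F\lesssim\omega\sqrt{rf}.
\]
Work in an eigenbasis of $X^*$, with eigenvalues $\lambda_i$. There the Newton map with $P=I$ is \eqref{e:NT} with entry $(i,j)$ multiplied by $(\lambda_i+\lambda_j)/(2\sqrt{\lambda_i\lambda_j})\ge1$. So its smallest singular value is at least $\sigma$. As $\sigma\le\omega$, we get $r\le\|\Delta X\|_F+\|\Delta S\|_F\lesssim(\omega/\sigma)\sqrt{rf}$, which is \eqref{e:errorbound}.

For a nonexpansive map $\widetilde T$ with fixed point $W^*$, the Halpern iteration $W_{k+1}=\frac1{k+2}W_0+\frac{k+1}{k+2}\widetilde T(W_k)$ satisfies $\|W_k-\widetilde T(W_k)\|_F\le2\|W_0-W^*\|_F/(k+1)$ \cite{Lieder}. The iterates stay in the ball. By \eqref{e:errorbound}, $\Ocal((\omega/\sigma)^2)$ steps halve $r$. Start from $W=0$, where $r\le\omega\sqrt n$, and restart $\Ocal(\log(2+n\omega^2/\epsilon))$ times to reach $r\le\nu/(4\omega)$.

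Output $X_0+\Pi(X(W)-X_0)$ and $S_0+(I-\Pi)(S(W)-S_0)$. These satisfy the linear constraints. Since $\Delta X\bullet\Delta S\le0$ and $\Delta X-\Delta S=W-W^*$, they are within $r$ of $X^*$ and $S^*$. The eigenvalues of $X^*$ and $S^*$ are at least $\nu/\omega$. Hence the outputs lie between $3/4$ and $5/4$ times $X^*$ and $S^*$ in the semidefinite order. They are positive definite, and their gap is at most $25\nu/16\le\epsilon$.
\end{proof}

\subsection{Comparison with the IF-IPM}
Table~\ref{tab} collects the bounds. On the hard instances, $\omega\lesssim K$ and $\sigma\gtrsim1$, so Theorem~\ref{t:upper} halves the gap with $\Ocal(\kappa^2\log\kappa)$ products. Their complexity is therefore $\widetilde\Theta(\kappa^2)$, although each Newton system along the path can be solved with $\widetilde{\Ocal}(\kappa)$ products.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{References}&\textbf{Setting}&\textbf{Products}\\
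\midrule
\cite{ANTZ}&IF-IPM&$\widetilde{\Ocal}(\sqrt n\,\kappa)$\\
Theorem~\ref{t:upper}&orthonormal bases, given $\omega$ and $\sigma$&$\widetilde{\Ocal}((\omega/\sigma)^2)$\\
Theorem~\ref{t:lower}&any randomized algorithm, $n=\operatorname{poly}(\kappa)$, $\bar\kappa\le\kappa$&$\Omega(\kappa^2)$\\
\bottomrule
\end{tabular}
\caption{Matrix-vector products needed to halve the gap.}\label{tab}
\end{table}

Suppose the orthonormal bases are given, and count an eigendecomposition as $\Ocal(n^3)$ operations. Then Theorem~\ref{t:upper} takes $\widetilde{\Ocal}(n^4(\omega/\sigma)^2)$ arithmetic operations on dense problems. When $\omega/\sigma\le n^{1/4}$, this is within the $\widetilde{\Ocal}(n^{4.5})$ operations that the quantum IPM of \cite{ANTZ} spends on its classical part alone.

\section{Conclusion}
For algorithms that access the constraints through classical matrix-vector products, the factor $\sqrt n$ in the IF-IPM bound cannot simply be removed. Any dimension-free bound is at least quadratic in the Newton condition number, and the quadratic rate is attained for $\bar\kappa$ up to a logarithm. Two questions remain. The first is to find the least $a\in[1/C_0,1/2]$ for which $\widetilde{\Ocal}(n^a\kappa)$ products suffice. The second is whether a similar separation between one Newton system and the whole optimization holds for quantum queries.

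\end{document}
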